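# All Non-Extreme Regression Quantiles of Smooth Random Data at Nearly Least Squares Cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regression quantiles are most informative when many levels are examined together, but the standard method for computing all of them takes at least order $n^2p$ operations for $n$ observations and $p$ parameters. This paper shows that, on random data, all regression quantiles with levels in a fixed range $[\gamma,1-\gamma]$ can be computed exactly in $np^2$ times a power of $\ln n$ arithmetic operations, with probability tending to one. Apart from the logarithms, this is the cost of one least squares fit by the normal equations. The result allows $p$ to be a small constant multiple of $n$ and does not assume a linear model. It requires an intercept, independent and identically distributed observations, sub-Gaussian covariates, a fractional moment for the response, and a joint log density whose Hessian is bounded below. The proof rests on a two-thirds power law that limits how many distinct observations take part in a stretch of the simplex path.

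**Key words and phrases:** quantile process, parametric programming, regression rank scores, preprocessing, average-case complexity.

## 1 Introduction

Sorting $n$ numbers delivers every sample quantile at once and costs only a logarithmic factor more than finding their mean. In regression the usual comparison is much less favorable. A least squares fit with $p$ parameters costs order $np^2$. The regression quantiles are found by a long sequence of simplex pivots, each of which exchanges one of the $p$ interpolated observations at a cost of order $np$.

Hunter and Lange (2000) closed their study of the MM algorithm with the hope of a very fast method for quantile regression in high dimensions. They pointed to two possible sources of savings: avoiding repeated large matrix inversions and preprocessing the observations. We pursue both, though along the simplex path and not by majorization. For smooth random data, they yield all non-extreme regression quantiles at nearly the cost of least squares.

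A rough calculation suggests why. When the level increases by $\delta$, the fitted value at the mean covariate also moves by about $\delta$. Multiply the change in each residual by the change in its dual variable. An exact identity shows that these products sum to about $n\delta^2$. The nonzero residuals are spaced about $1/n$ apart, and the $p$ free dual variables about $1/p$ apart. If $m$ interpolated observations have been replaced, most of them should therefore contribute at least order $(m/n)(m/p)$ to the sum. Hence

$$m\;\lesssim\;\kappa^{2/3},\qquad \kappa=n\sqrt p\,\delta .$$

The case $m=1$ suggests that the interval can hold about $\kappa$ pivots. Their net effect is to replace only $\kappa^{2/3}$ observations, so much of the linear algebra ought to be reusable.

This calculation has two gaps. The spacings must hold at every point of a path chosen by the data. A small net change also does not prevent many observations from making brief visits. Closing these gaps is the main work of the paper.

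Section 2 describes the path and reviews earlier work. Section 3 gives the algorithm, and Section 4 states the assumptions and complexity bounds. A discussion follows in Section 5, and the proofs are collected in the appendix.

## 2 The Quantile Process

Let $x_i=(1,u_i)$ be the $i$th row of an $n\times p$ matrix $X$, where $n>p\ge2$, and let $\bar x$ be the mean row. Write $r_i=y_i-x_i\theta$. A regression quantile at level $q\in(0,1)$ minimizes

$$L_q(\theta)=\sum_{i=1}^n\rho_q(r_i),\qquad \rho_q(r)=qr-r1_{\{r<0\}}$$

(Koenker and Bassett, 1978). A vector $\theta$ is a minimizer exactly when some $b\in[0,1]^n$ satisfies

$$X^\top b=(1-q)X^\top\mathbf 1,\qquad b_i=1\ \text{ if } r_i>0,\qquad b_i=0\ \text{ if } r_i<0. \tag{1}$$

The $b_i$ are the regression rank scores of Gutenbrunner and Jurečková (1992). We call a solution $(q,\theta,b)$ of (1) a *state*, and we call $s_i=\min\{b_i,1-b_i\}$ the *slack* of observation $i$. The sign of a residual may be positive, negative, or zero.

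The data are in *general position* if two conditions hold. No $\theta$ has more than $p$ zero residuals, and the sums of the $x_i$ over any $p$ disjoint nonempty sets are linearly independent. Both hold almost surely when the $(u_i,y_i)$ are independent and have densities.

A *basis* $B$ is a set of $p$ observations. For $i\in B$, let $d_B(i)$ be the corresponding column of $X_B^{-1}$. For every $i$, let $\alpha_B(i)=x_iX_B^{-1}$, and put $w=\sum_i\alpha_B(i)$. The method of Koenker and d'Orey (1987) alternates between two motions.

- On a *plateau*, $\theta$ interpolates $B$ and stays fixed while $q$ increases. The scores $b_B$ move with derivative $-w$ until some $b_l$ reaches 0 or 1.
- In a *jump*, or pivot, $q$ and $b$ stay fixed. The vector $\theta$ moves in the direction $\operatorname{sign}(w_l)\,d_B(l)$ until a new residual $r_j$ vanishes.

Observation $j$ then replaces $l$. With $\alpha=\alpha_B(j)$, the new vector $w'$ is

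$$w'_j=w_l/\alpha_l,\qquad w'_i=w_i-\alpha_iw'_j\quad(i\in B,\ i\ne l). \tag{2}$$

A state where a plateau meets a jump is a *corner*. To measure progress in both motions, we use the *clock* $\sigma=q+\bar x\theta$.

**Proposition 1** *For data in general position, the plateaus and jumps form a continuous path containing every state, and the clock increases strictly along it. If two states have clocks differing by $\delta$, then $|q-q'|\le\delta$ and*

$$\sum_{i=1}^n(r_i-r_i')(b_i-b_i')\;=\;n(q'-q)\,\bar x(\theta'-\theta)\;\le\;\frac{n\delta^2}{4}. \tag{3}$$

*Every term of the sum is nonnegative.*

This proposition is essentially classical. The monotonicity of $\bar x\theta$ goes back to Bassett and Koenker (1982).

The number of negative residuals lies between $nq-p$ and $nq$, and it rises by at most one per pivot. Covering the levels $[\gamma,1-\gamma]$ therefore takes at least $(1-2\gamma)n-p$ pivots. When $p/n$ is small, the usual implementation costs at least order $n^2p$. For fixed $p$, Portnoy (1991) proved that the number of pivots is $O_P(n\ln n)$.

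Several approaches reduce parts of this work. Portnoy and Koenker (1997) set aside observations far from a preliminary fit, and Chernozhukov et al. (2022) apply that idea along a grid of levels. For a single level, the interior point method of van den Brand et al. (2021) reaches high accuracy in about $np+p^{2.5}$ operations. When $p$ is proportional to $n$, dynamic matrix inversion with fast matrix multiplication lowers the cost of a pivot to about $p^{1.53}$ (van den Brand et al., 2019; van den Brand, 2021). We know of no earlier bound near $np^2$ for a whole interval of levels in growing dimension.

## 3 A Sweep Algorithm

A pivot has two expensive parts: finding $d_B(l)$ and $\alpha_B(j)$, and finding the entering observation $j$. We treat them in turn. Throughout, $R$ is the triangular matrix with $R^\top R=X^\top X$.

Define the *record* of observation $i$ at basis $B$ to be $\alpha_B(i)$ if $i\notin B$, and the pair $d_B(i),Rd_B(i)$ if $i\in B$. Consider a second basis $B'$ for which $U=B'\setminus B$ and $V=B\setminus B'$ have $k$ elements each. Let $A$ have rows $\alpha_B(j)$, $j\in U$, and let $D$ have columns $d_B(l)$, $l\in V$. Let $G$ be the invertible submatrix formed by the columns of $A$ in $V$. Then

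$$d_{B'}(i)=\begin{cases}d_B(i)-DG^{-1}A_{\cdot i}, & i\in B\cap B',\\ DG^{-1}e_i, & i\in U,\end{cases} \tag{4}$$

where $e_i$ is a coordinate vector. Also,

$$x_i=\beta X_U+\{\alpha_B(i)-\beta A\}X_B,\qquad \beta=\alpha_B(i)_V\,G^{-1}. \tag{5}$$

The vector in braces vanishes on $V$, so (5) gives $\alpha_{B'}(i)$. We call $A$, $D$, $RD$, and $G^{-1}$ the *link* from $B$ to $B'$. Given the link, converting one record costs $O(p(k+1))$.

Let $H$ be the least integer with $2^H>p$. For $h=0,\dots,H$, *tier* $h$ holds a past basis $B_h$ and a store of records at $B_h$. For $h<H$ it also holds the link from $B_{h+1}$ to $B_h$. Tier 0 holds the current basis, and tier $H$ holds the initial basis with all $n$ of its records. To fetch a record, find the lowest tier that stores it and convert it downward, saving the result in each tier on the way.

After a pivot produces the basis $B$, find the largest $h$ with $|B\setminus B_h|\ge2^h$. We say that this tier triggers a *reset*. Set $B_0=\dots=B_h=B$, empty their stores, and rebuild their links.

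Formulas (4) and (5) are the Schur complement updates of Bisschop and Meeraus (1977). Layered updates also appear in van den Brand et al. (2019).

To find entering observations, let $\ell$ be the running total of $\|R\,\Delta\theta\|$ over all jumps so far, and put $g_j=\|x_jR^{-1}\|$. Since $|x_j\Delta\theta|\le g_j\|R\,\Delta\theta\|$, a nonzero residual cannot vanish before the running total reaches

$$\ell+|r_j|/g_j .$$

Call this number the *alarm* of $j$, and keep the alarms in a heap. This is a safe form of Portnoy and Koenker's preprocessing, organized like the kinetic data structures of Basch et al. (1999).

The sweep consists of the following steps.

1. From an optimal basis at the starting level, compute $R$, the $g_j$, all records, $w$, $b$, $\theta$, and the alarms. Give every tier this basis.
2. Advance to the end of the plateau and identify $l$. Stop if the final level has been reached.
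3. Fetch the record of $l$ and set $t=\infty$. While the smallest alarm is at most $\ell+t$, remove it and *inspect* its observation. An inspection computes the distance along the jump, in the norm $\|R\,\cdot\|$, at which that residual would vanish. If this distance is less than $t$, it replaces $t$.
4. Move $\theta$ the distance $t$ and add $t$ to $\ell$. Fetch the record of the entering observation $j$ and apply (2). Report $q$, $\theta$, the new basis, and its scores.
5. Set new alarms for $l$ and the inspected observations other than $j$. Perform the reset and return to step 2.

A *phase* of tier $h$ is a maximal run of pivots during which that tier is not reset. Count the distinct observations that enter or leave in each phase, and let $M_h$ be the sum of these counts. Let $I$ be the number of inspections. We count real arithmetic operations, square roots, comparisons, and memory accesses at unit cost.

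**Proposition 2** *For data in general position, the sweep follows the path of Proposition 1 exactly. Its cost is*

$$O\Big(np^2+(p+\ln n)(n+I)+p\sum_{h<H}2^hM_h\Big). \tag{6}$$

*With residuals evaluated at the start of each jump,*

$$I\;\le\;2\sum_{\text{jumps}}\ \sum_{j:\,r_j\ne0}\min\Big\{1,\ \frac{g_j\|R\,\Delta\theta\|}{|r_j|}\Big\}. \tag{7}$$

## 4 Complexity Results

Let the $z_i=(u_i,y_i)$ be independent with a common positive, twice continuously differentiable density $f$ on $\mathbb R^p$. The density may change with $n$. For a fixed $K\ge1$ we assume the following.

**(A)** Every eigenvalue of $d^2\ln f(z)$ is at least $-K$, for all $z$.

**(B)** $\mathrm E\,e^{u_iv}\le e^{K\|v\|^2/2}$ for all $v$, and $\mathrm E\,|y_i|^{1/K}\le K$.

The cost of the sweep is unchanged by invertible affine maps of the covariates and by maps $y_i\mapsto ay_i+x_i\beta$ with $a>0$. For Proposition 4, the conditions therefore need hold only after such a transformation. They cover linear models with Gaussian covariates of any nonsingular covariance and with normal, logistic, Student, or Cauchy errors. They also cover any law satisfying (B) after independent normal noise of fixed variance is added to every coordinate. In that case the conditional quantiles need not be linear.

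Fix $\gamma\in(0,1/2)$. **All propositions from here on assume (A), (B), and $2\le p\le c_0n$**, where $c_0>0$ is sufficiently small. Unless stated otherwise, $c_0$ and the constants $c,C,C_0,C_1$ depend only on $K$ and $\gamma$. Put

$$\bar p=p\sqrt{\ln(en/p)},\qquad \kappa=n\sqrt{\bar p}\;\delta ,$$

and note that $p\le\bar p\le n$.

Call a state *central* if $q\in[\gamma/2,1-\gamma/2]$. Let $J$ be the number of jumps at levels in $[\gamma,1-\gamma]$. A clock window $[\sigma,\sigma+\delta]$ is *relevant* if it contains a state with level in $[\gamma,1-\gamma]$. For a relevant window, let $T(\sigma,\delta)$ count the observations whose residual sign is not constant on it. For other windows set $T=0$.

The next proposition is the rigorous form of the two-thirds law.

**Proposition 3** *There is an event $\Omega$ of probability at least $1-1/n$ with the following properties.*

*(a) $\mathrm E(J1_\Omega)\le Cn\sqrt{\bar p}$.*

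*(b) On $\Omega$, if two central states have clocks at most $\delta$ apart, then their sets of zero residuals differ in at most $C(\kappa^{2/3}+\ln n)$ observations.*

*(c) For $n^{-2}\le\delta\le p/n$,*

$$\mathrm E\Big[1_\Omega\int T(\sigma,\delta)\,d\sigma\Big]\;\le\;C\kappa^{2/3}\ln^{4/3}n. \tag{8}$$

Part (a) is an auxiliary count. Its use of primal and dual separation together is related to the smoothed analysis of Bach and Huiberts (2025). Part (c), which includes even the briefest visits, is what makes the stored records useful. It leads to our main result.

**Proposition 4** *For every $t\ge1$, with probability at least $1-1/t-1/n$, the sweep computes all regression quantiles and rank scores over any subinterval of $[\gamma,1-\gamma]$ in at most*

$$C\,t\,np^2\ln^4n$$

*operations, given an optimal basis at the left end of the subinterval.*

The sweep uses only ordinary matrix arithmetic. Its starting basis can be obtained by rounding the output of the solver of van den Brand et al. (2021), which does use fast matrix multiplication.

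**Proposition 5** *There is a randomized algorithm that, from the data alone and with probability tending to one, computes exactly all regression quantiles with levels in $[\gamma,1-\gamma]$ in $O(np^2\ln^Cn)$ operations.*

When $p$ is proportional to $n$, fast matrix multiplication makes the whole sweep subcubic.

**Proposition 6** *Suppose also that $p\ge c_1n$ for a fixed $c_1>0$, and that $m\times m$ matrices can be multiplied and inverted in $O(m^\omega)$ operations, where $2<\omega\le3$. Given its starting basis, a modified sweep covers $[\gamma,1-\gamma]$ in*

$$O_P\big(p^{\,5/2+1/(8-2\omega)}\ln^3n\big)$$

*operations. The implied constant also depends on $c_1$ and the multiplication method.*

For $\omega=2.38$ the exponent is below $2.81$.

## 5 Discussion

For the data considered here, the regression quantiles stand to least squares much as sorting stands to averaging. Combining Proposition 3(a) with the usual cost per pivot gives a bound of $n^2p^{3/2}$, apart from logarithms. Proposition 4 lowers this by a factor of $n/\sqrt p$ without changing a single pivot. The distributional assumptions affect only the running time of the sweep, since it is correct for all data in general position.

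The results have limits. Condition (A) excludes discrete covariates, and the proofs do not cover levels tending to 0 or 1. The analysis assumes exact arithmetic, and we report no numerical experiments. A floating point implementation would need to monitor the conditioning of the links. We have also not tried to optimize the logarithmic factors, and we prove no matching lower bound.

By Proposition 3(a), the output contains at most about $np^{3/2}$ numbers. Whether the running time can be brought down to that size plus the cost of forming $X^\top X$ by fast multiplication remains open.

## 6 Appendix: Proofs

**Proof of Proposition 1:** The equality in (3) follows from $r-r'=X(\theta'-\theta)$ and (1). Each term is nonnegative because $b_i$ is monotone in $r_i$. Thus $q'-q$ and $\bar x(\theta'-\theta)$ cannot have opposite signs. Their sum is $\pm\delta$, which gives both inequalities.

Every state has at least $p-1$ scores in $(0,1)$. Otherwise, let $Z$ be a set of size $p-2$ containing all such scores. By (1),

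$$q\sum_{i\notin Z,\ b_i=1}x_i-(1-q)\sum_{i\notin Z,\ b_i=0}x_i$$

lies in the span of the rows in $Z$. This contradicts general position; if one group is empty, split the other in two. General position also shows that $\bar x$ is independent of any $p-1$ rows, so no entry of $w$ vanishes.

Suppose two states have the same clock. By (3), $q=q'$, $\bar x\theta=\bar x\theta'$, and $r_i'=0$ wherever $0<b_i<1$. Hence $\theta=\theta'$, and then $b=b'$.

Both motions preserve (1). Along a jump, $n\bar x\theta$ increases at rate $|w_l|>0$. The jump ends because the minimizers of $L_q$ form a bounded set. At its end $w'_j\,x_j\Delta\theta=n\bar x\Delta\theta>0$, so $b_j$ moves into $(0,1)$ on the next plateau. The clock therefore increases strictly, and no basis recurs. Starting from any basic minimizer and running in both directions covers every level. By (3), the clock of any state lies in the range covered, so that state is on the path. ■

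**Proof of Proposition 2:** Formula (4) is verified by multiplying by $X_{B'}$, and (5) follows from $AX_B=X_U$.

Below tier $H$, each store contains exactly the observations fetched during its current phase. Indeed, a record found in one tier is already in all higher tiers, whose phases began no later. In particular, the records needed to rebuild a link are available.

The reset rule ensures $|B_h\setminus B_{h+1}|<2^{h+1}$. Thus the $M_h$ conversions into tier $h$ cost $O(p2^hM_h)$. A reset triggered by tier $h$ costs $O(p4^h)$, since the lower links are trivial. It ends a phase involving at least $2^h$ observations, so its cost can be charged to their conversions. Emptying a store is charged to filling it. Updating the counts $|B\setminus B_h|$ costs $O(\ln n)$ per pivot, and an inspection costs $O(p+\ln n)$. Step 1 costs $O(np^2+n\ln n)$. This proves (6).

If the true jump has length $t^*$, then the entering observation has an alarm of at most $\ell+t^*$. Step 3 therefore finds it and inspects exactly the alarms up to $\ell+t^*$.

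Suppose an alarm is set when $|r_j|=a$. Up to and including the jump in which $j$ is next inspected, each jump starts with $0<|r_j|\le2a$. These jumps have total length at least $a/g_j$. They contribute at least $1/2$ to the double sum in (7), which proves (7). ■

### Preliminary estimates

Write $\Lambda=\ln n$. Because $n\ge2/c_0$, we may assume that $n$ is large. With $S(z)=d\ln f(z)$, condition (A) gives

$$f(z+v)\;\ge\;f(z)\exp\{S(z)v-K\|v\|^2/2\}. \tag{9}$$

The same inequality holds for conditional densities on lines. We use three consequences.

First, integration over $z$ gives $\mathrm E\,e^{S(z_i)v}\le e^{K\|v\|^2/2}$, and hence $\mathrm E\{S(z_i)v\}^2\le K\|v\|^2$.

Second, integration over $v$ along a line shows that conditional densities on lines are at most $\sqrt K$.

Third, suppose $\Pr(|y_i|\le a\mid u_i)\ge1/2$, and let $\phi$ be the conditional density of $y_i$. The set where $|(\ln\phi)'|>\sqrt{8K}$ has conditional probability at most $1/8$. So does the part of $[-a,a]$ where $\phi<1/(16a)$. Apply (9) at a point of $[-a,a]$ outside both sets. It follows that $\phi$ is bounded below on $[-a,a]$ by a positive number depending only on $a$ and $K$.

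Let $\mathbf S$ have rows $S(z_i)$. We claim that, on an event $\Omega_0$ of probability at least $1-Cn^{-10}$,

$$\begin{gathered}\|X\|\le C_0\sqrt n,\qquad \|\mathbf S\|\le C_0\sqrt n,\qquad \max_{|Z|\le p}\|X_Z\|\le C_0\,\bar p/\sqrt p,\\ \sum_i|x_iv|\ge n\|v\|/C_0\ \text{ for all } v,\qquad \|\theta\|<C_0\ \text{ at every central state.}\end{gathered} \tag{10}$$

Consider an $m\times k$ matrix whose independent rows satisfy the exponential bound in (B). By the standard net argument (Vershynin, 2018, Chapter 4), its norm exceeds $C(\sqrt m+\sqrt k+t)$ with probability at most $e^{-t^2}$. A union bound over at most $(en/p)^p$ subsets gives the first line of (10). We may also arrange that $\Pr(\|\mathbf S\|>C_0\sqrt n)\le4^{-n}$.

Next, $\mathrm E|x_iv|\ge c\|v\|$, because $u_i$ is centered and its unit projections have bounded densities. The variables $|x_iv|$ are nonnegative with second moments at most $C\|v\|^2$. For a fixed unit $v$, their sum is therefore at least $cn/2$ except with probability exponentially small in $n$. A net of size $C^p$ and the bound on $\|X\|$ make this uniform when $c_0$ is small.

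Finally, for any fixed $\eta>0$ there is an $a$ such that at most $\eta n$ responses exceed $a$ in magnitude, except with exponentially small probability. Since $\rho_q$ is 1-Lipschitz, at central levels

$$L_q(\theta)-L_q(0)\;\ge\;\frac\gamma2\sum_i|x_i\theta|-2an-2\sqrt{\eta n}\,\|X\theta\|.$$

A small $\eta$ gives the last claim in (10), after enlarging $C_0$.

For a state, let $Z$, $P_+$, and $P_-$ be the sets of zero, positive, and negative residuals. Call the state *regular* if

$$\|\theta\|<C_0,\qquad \|\bar x\|\le C_0,\qquad \|X_Z\|\le C_0\,\bar p/\sqrt p,\qquad |P_\pm|\ge\gamma n/4 .$$

On $\Omega_0$ every central state is regular. Let $\mathcal R$ be the set of pairs consisting of a data set and one of its regular states. Let $\mathcal R'$ be the part of $\mathcal R$ where $\|\mathbf S\|\le C_0\sqrt n$.

We use two measures on such pairs. The measure $\mu_1$ is expected clock length, and $\mu_0$ is the expected number of corners. Regular states have bounded clocks, so $\mu_1(\mathcal R)\le C$. Define

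$$N^r(t)=\#\{i:0<n|r_i|\le t\},\qquad N^s(t)=\#\{i:0<\bar p\,s_i\le t\}.$$

**Proposition 7** *For $\mu\in\{\mu_0,\mu_1\}$, $N\in\{N^r,N^s\}$, and every $t>0$,*

$$\int_{\mathcal R'}N(t)\,d\mu\le Ct\,\mu(\mathcal R),\qquad \int_{\mathcal R'}2^{N(t)}\,d\mu\le e^{Ct}\mu(\mathcal R). \tag{11}$$

**Proof:** We show that, for $\lambda\ge2$,

$$\int_{\mathcal R'}\lambda^{N(t)}\,d\mu\;\le\;e^{C\lambda t}\mu(\mathcal R), \tag{12}$$

provided $\lambda t\le n$ when $N=N^r$, and $\lambda t\le\bar p/4$ when $N=N^s$.

As in the finite-sample calculation of Koenker and Bassett (1978), we sum over combinatorial types. A type specifies the residual signs and which scores equal 0 or 1. On one type, $\mu$ has density $\prod_if(z_i)$ with respect to Lebesgue measure on the data and at most one further coordinate. That coordinate is $q$ on a plateau and $\bar x\theta$ in a jump. There is none at a corner.

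Hold fixed $z_Z$, the mean covariate $\bar u$, and, in a jump, $\bar x\theta$. This fixes $\theta$ and determines whether the state is regular. For $j\notin Z$, use $r_j$ as a coordinate in place of $y_j$. This change has Jacobian one.

*Residuals.* Hold the covariates and the state fixed, and apply the bijection

$$r_j\mapsto r_j+(\lambda-1)\operatorname{sign}(r_j)\min\{|r_j|,t/n\},\qquad j\notin Z.$$

It preserves (1) and has Jacobian $\lambda^{N^r(t)}$. Each response moves by at most $\lambda t/n$. On $\mathcal R'$, the absolute entries in the last column of $\mathbf S$ sum to at most $C_0n$. By (9), the density at the image is at least $e^{-C\lambda t}$ times the original density. A change of variables gives (12).

*Slacks.* Now hold fixed all residuals and the deviations of the $u_j$ from their group means in $P_+$ and $P_-$. The free coordinates are $\xi=\sum_{j\in P_+}u_j$ and, on a plateau, $q$. The linear equations in (1) read

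$$n(1-q)=|P_+|+\sum_{i\in Z}b_i,\qquad \xi=|P_+|\,\bar u-\sum_{i\in Z}b_i(u_i-\bar u).$$

Let $F$ be the set of scores in $(0,1)$. It has $p$ elements on a plateau and $p-1$ otherwise. By general position, these equations give an invertible affine correspondence between $b_F$ and the free coordinates. Every $b_F\in(0,1)^F$ produces a state of the same type. The conditional measure on this cube thus has density proportional to $\prod_{j\notin Z}f(z_j)$.

Apply to each coordinate the increasing piecewise linear bijection of $[0,1]$ that has slope $\lambda$ within $t/\bar p$ of either endpoint and constant slope in between. The middle slope is at least $1-2\lambda t/\bar p\ge e^{-4\lambda t/\bar p}$. The Jacobian is therefore at least $\lambda^{N^s(t)}e^{-4\lambda t}$.

Each score moves by at most $\lambda t/\bar p$, so regularity gives

$$\|\Delta\xi\|\;\le\;\big(\sqrt p\,\|X_Z\|+p\|\bar u\|\big)\,\lambda t/\bar p\;\le\;C\lambda t .$$

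The covariates in $P_\pm$ move by $\pm\Delta\xi/|P_\pm|$. Since the residuals are fixed and $\theta$ is bounded, all $z_j$ in a group move by one common vector of length at most $C\lambda t/n$. On $\mathcal R'$, the sum of the $S(z_j)$ over either group has norm at most $C_0n$. Inequality (9) again bounds the density ratio below by $e^{-C\lambda t}$. This proves (12).

Taking $\lambda=2$ gives the second bound in (11). Outside the permitted range of $t$, that bound follows from $N^r\le n$ and $N^s\le p$.

For the first bound with $t\le1/8$, take $\lambda=1/(4t)$ and use $N\le\lambda^{N-1}$. For $t>1/8$, use $N\ln2\le Ct+e^{-Ct}2^N$. ■

Henceforth $N=N^r+N^s$. Consider two states whose clocks are at most $\delta$ apart. By (3),

$$\sum_{i:\ r_i\ne0,\ r_i'=0}(n|r_i|)(\bar p\,s_i')\le\kappa^2,\qquad \sum_{i:\ r_ir_i'<0}n|r_i|\le n^2\delta^2 . \tag{13}$$

**Proposition 8** *(i) $\mu_0(\mathcal R)\le Cn\sqrt{\bar p}$.*

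*(ii) There is an event $\Omega_1\subset\Omega_0$ of probability at least $1-Cn^{-10}$ on which every central state satisfies $N(t)\le C(t+\Lambda)$ for all $t>0$, and every central jump satisfies $\|\Delta\theta\|\le C\Lambda/n$.*

*(iii) There is an event $\Omega\subset\Omega_1$ of probability at least $1-1/n$ on which no indicator $1_{\{r_i>0\}}$ or $1_{\{r_i<0\}}$ changes twice in a central clock interval of length $n^{-5}$.*

**Proof:** (i) States sufficiently near a regular corner are regular. Let $\delta$ be small, and suppose $\sigma$ and $\sigma+\delta$ straddle such a corner. Some observation has positive slack at one of these clocks and a nonzero residual at the other. By (13), $N(\kappa)\ge1$ at one of them. The number of regular corners is therefore at most

$$\liminf_{\delta\to0}\ \frac2\delta\int_{\text{regular states}}N(\kappa)\,d\sigma .$$

Fatou's lemma and (11) give $\mu_0(\mathcal R')\le Cn\sqrt{\bar p}$. There are never more than $2\binom np$ corners, so $\mu_0(\mathcal R\setminus\mathcal R')\le2^{n+1}4^{-n}$.

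(ii) Apply the second bound in (11) to $\mu_0$ at the powers of two between $1$ and $2n$. Part (i) and Markov's inequality give $N(t)\le C(t+\Lambda)$ for all $t$ at all regular corners, with the required probability.

On $\Omega_0$, both ends of a piece of the path containing a central state are regular. Along a piece, each $|r_i|$ is affine and each $s_i$ is concave. Hence $N(t)$ inside the piece is at most two plus the sum of its values at the ends.

For the jump length, consider a regular corner where a jump begins. Condition on its type, on $X$, and on $y_Z$. These determine the state and the unit direction $v$. The other responses are independent, with their conditional laws restricted to half-lines. Assume that $X$ satisfies its bounds in (10).

Put $\psi_j=b_j-1+q$, so that $\sum_j\psi_jx_jv=0$. For $j\notin Z$, the number $\psi_j$ has the sign of $r_j$ and magnitude in $[\gamma/4,1]$. Only the leaving row in $Z$ has $x_jv\ne0$. It follows from (10) that

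$$\sum_{j:\ r_jx_jv>0}|x_jv|\;\ge\;\frac\gamma8\sum_j|x_jv|-C_0\sqrt n\;\ge\;cn .$$

The set on the left is determined by the conditioning.

Fix a small $\eta$ and then a large $a$. At most $\eta n$ rows have $|x_j\theta|>a-1$. Except on an exponentially unlikely event determined by $X$, at most $\eta n$ rows have $\Pr(|y_j|\le a\mid u_j)<1/2$. Discarding both groups reduces the displayed sum by at most $C_0n\sqrt{2\eta}\le cn/2$. Each remaining row has conditional density bounded below on $[-a,a]$.

If the jump is longer than $\zeta\le1/(C_0\sqrt n)$, then each remaining response avoids an interval of length $\zeta|x_jv|$ at the end of its half-line. That interval lies in $[-a,a]$. Restricting the law to the half-line only increases the probability of the interval. The conditional probability of so long a jump is thus at most $e^{-cn\zeta}$. Take $\zeta=C\Lambda/n$ and sum over corners using (i).

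(iii) By (11) and (i), with probability at least $1-Cn^{-3/2}$ every regular corner has $N(n^{-3})=0$. Let $\Omega$ be the intersection of this event with $\Omega_1$.

Consider a complete plateau followed by a complete jump. The leaving score changes by at least $n^{-3}/\bar p$, since it either starts with positive slack or crosses all of $[0,1]$. The corresponding residual changes by at least $n^{-4}$. By (3), the two pieces together have clock length at least $n^{-4.5}$.

Such a pair of pieces lies between any two successive changes of $1_{\{r_i>0\}}$. A residual cannot leave zero and return in one jump, and a score cannot leave 1 and return on one plateau. The argument for negative residuals is the same. ■

**Proof of Proposition 3:** Part (a) follows from Proposition 8(i).

For (b), consider the observations with $r_i\ne0$ and $r_i'=0$. At most one has $s_i'=0$. By (13) and Proposition 8(ii), their number is at most $C(t+\Lambda)+\kappa^2/t^2$ for every $t>0$. Take $t=\kappa^{2/3}$, and then interchange the states. The second inequality in (13) shows similarly that, on $\Omega_1$, at most $C(n\delta+\Lambda)$ observations have $r_ir_i'<0$.

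We prove (c) in three steps.

*Step 1: a weighted count.* If the states at clocks $\sigma$ and $\sigma'$ exist and are central, put

$$W(\sigma,\sigma')=\sum_{i:\ \operatorname{sign}r_i\ne\operatorname{sign}r_i'}\min\{n|r_i|,n\}^{1/2}.$$

Otherwise put $W=0$. Suppose $|\sigma-\sigma'|=\delta\le p/n$ and neither state is a corner. On $\Omega_1$, the Cauchy–Schwarz inequality and (13) give

$$W(\sigma,\sigma')\;\le\;\kappa\Big(\sum_{i:\,s_i'>0}\frac1{\bar p\,s_i'}\Big)^{1/2}+Cn\delta\sqrt{n\delta+\Lambda}.$$

The last term is at most $C\kappa\sqrt\Lambda$. The square root in the first term is at most

$$\sum_{0<\bar ps_i'\le1}(\bar p\,s_i')^{-1/2}+\Big(\sum_{\bar ps_i'>1}\frac1{\bar p\,s_i'}\Big)^{1/2}.$$

By the first bound in (11) and a dyadic decomposition, its integral over $\mathcal R'$ with respect to $\mu_1$ is at most $C\sqrt\Lambda$. Off $\Omega_1$ we use $W\le n^{3/2}$. Thus, over any deterministic clock interval of bounded length,

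$$\int\mathrm E\big[W(\sigma,\sigma+\delta)+W(\sigma+\delta,\sigma)\big]\,d\sigma\;\le\;C\kappa\sqrt\Lambda,\qquad n^{-6}\le\delta\le p/n. \tag{14}$$

*Step 2: thresholds.* This step uses a threshold argument of the kind found in the isolation lemma of Mulmuley et al. (1987). Fix $i$ and condition on all the data except $y_i$. Let $A_\nu$ be the set of values of $y_i$ for which a state with clock $\nu$ exists and has $r_i>0$. Such a state remains a state, with the same clock, for every $y_i>x_i\theta$. By uniqueness, $A_\nu$ is empty or an upper half-line, up to a null set, and the state is constant on it. The sets $A_\nu$ are therefore nested. Let $\tau_i(\nu)$ be the conditional probability of $A_\nu$.

Suppose $\tau_i(\nu)-\tau_i(\nu')=\epsilon>0$. The conditional density is at most $\sqrt K$. Hence at least half of the mass of $A_\nu\setminus A_{\nu'}$ has $r_i(\nu)\ge\epsilon/(2\sqrt K)$. Writing $\mathrm E_i$ for the conditional expectation,

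$$\mathrm E_i\big[\min\{nr_i(\nu),n\}^{1/2}\,1_{A_\nu\setminus A_{\nu'}}\big]\;\ge\;c\sqrt n\,\epsilon^{3/2}. \tag{15}$$

Now fix a window $[\sigma,\sigma+\delta]$. Bisect it repeatedly until the mesh lies between $n^{-6}$ and $n^{-5}$. Let $\mathcal E_i$ be the event that the window is relevant and $1_{\{r_i>0\}}$ is nonconstant on this grid. Let $\chi_i$ indicate that $\mathcal E_i$ has positive conditional probability. By nesting,

$$\mathrm E_i1_{\mathcal E_i}\;\le\;\chi_i\big(\max\tau_i-\min\tau_i\big), \tag{16}$$

where the extrema are taken over the grid.

We must check that the states in (15) are central when $\chi_i=1$. In that case, there is a grid point $\nu_0$ whose state on $A_{\nu_0}$ has level within $\delta$ of $[\gamma,1-\gamma]$. Let $\nu$ be another grid point with $A_\nu$ nonempty. A sufficiently large $y_i$ lies in both sets, so their levels differ by at most $\delta$. For any $y_i\in A_\nu$, all states in the window therefore exist and have levels within $3\delta\le\gamma/2$ of $[\gamma,1-\gamma]$. They are central.

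Summing (15) now gives, for any two grid points,

$$\sum_i\mathrm E\big[\chi_i|\tau_i(\nu)-\tau_i(\nu')|^{3/2}\big]\;\le\;Cn^{-1/2}\,\mathrm E\big[W(\nu,\nu')+W(\nu',\nu)\big]. \tag{17}$$

*Step 3: chaining.* On $\Omega$, relevant windows have $|\sigma|\le C$. Restrict all integrals to this range. Let $\Delta_{ik}$ be $\chi_i$ times the largest absolute increment of $\tau_i$ over the $2^k$ cells of the $k$th bisection. By (14) and (17),

$$\int\sum_i\mathrm E\,\Delta_{ik}^{3/2}\,d\sigma\;\le\;Cn^{-1/2}\,2^k\,(2^{-k}\kappa)\sqrt\Lambda .$$

Hölder's inequality yields

$$\int\sum_i\mathrm E\,\Delta_{ik}\,d\sigma\;\le\;Cn^{1/3}\big(n^{-1/2}\kappa\sqrt\Lambda\big)^{2/3}\;=\;C\kappa^{2/3}\Lambda^{1/3}.$$

The right side of (16) is at most $2\sum_{k\ge0}\Delta_{ik}$, and there are $O(\Lambda)$ bisections. Hence

$$\int\sum_i\Pr(\mathcal E_i)\,d\sigma\le C\kappa^{2/3}\Lambda^{4/3}.$$

The same bound holds for negative residuals. On $\Omega$, Proposition 8(iii) ensures that the grid detects every sign change in a relevant window. This proves (8). ■

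**Proof of Proposition 4:** Work on $\Omega$. The bounds below do not depend on where the sweep starts or stops.

By (10) and Proposition 8(ii), every jump satisfies

$$g_j\|R\,\Delta\theta\|\le C\|x_j\|\,\|\Delta\theta\|\le a/n,\qquad a=C\sqrt p\,\Lambda^{3/2}.$$

Group the residuals dyadically and use $N^r(t)\le C(t+\Lambda)$. The inner sum in (7) is then at most $Ca\Lambda$; residuals exceeding one in magnitude contribute at most $a$ in total. Thus $I\le C\sqrt p\,\Lambda^{5/2}J$. Proposition 3(a) gives

$$\mathrm E\big[(p+\Lambda)I\,1_\Omega\big]\le Cnp^2\Lambda^{15/4}.$$

Choose $C_1$ large. Since $M_h\le2J$, the tiers with $2^h<C_1\Lambda$ contribute at most $Cp\Lambda J$ to (6).

For any other tier $h<H$, put $m=2^h\le p$ and define $\delta$ by $\kappa=(m/C_1)^{3/2}$. Then $n^{-2}\le\delta\le p/n$. By Proposition 3(b), two bases in a relevant window of length $\delta$ differ in fewer than $m$ observations.

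Suppose a tier $h'\ge h$ triggers a reset within such a window. Tiers $h,\dots,h'$ then hold bases from that window, so none of them can trigger again within it. Successive triggers affecting tier $h$ thus come from strictly higher tiers. The window contains corners from at most $H+1$ phases of tier $h$.

For each pair of a phase and an observation counted in $M_h$, choose a corner of that phase at which the observation changes sign. This corner is interior to $[\sigma,\sigma+\delta]$ for a set of $\sigma$ of length $\delta$. Therefore

$$\delta M_h\le(H+1)\int T(\sigma,\delta)\,d\sigma .$$

By (8), the expected contribution of this tier on $\Omega$ is at most

$$Cpm\,\Lambda^{7/3}\,m/\delta\;\le\;Cnp\sqrt{\bar p\,m}\;\Lambda^{7/3}. \tag{18}$$

The sum over powers of two $m\le p$ is at most $Cnp^2\Lambda^3$. Substitution in (6) and Markov's inequality finish the proof. ■

**Proof of Proposition 5:** We use the following case of the linear programming theorem of van den Brand et al. (2021). Consider a feasible problem of maximizing $y^\top b$ subject to $X^\top b=v$ and $b\in[0,1]^n$, with all entries bounded by $a\ge1$. For $0<\epsilon<1$, their algorithm returns with high probability a vector $\tilde b\in[0,1]^n$ such that $\|X^\top\tilde b-v\|_\infty\le\epsilon$ and $y^\top\tilde b$ is at least the maximum minus $\epsilon$. Its cost is $np+p^{2.5}$ times a fixed power of $\ln(na/\epsilon)$.

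Choose $q$ uniformly from $[\gamma/2,\gamma]$, and take $v=(1-q)X^\top\mathbf 1$ and $\epsilon=n^{-30}$. By (1), the rank scores solve this problem. By (B), $a\le n^C$ with probability tending to one.

Almost surely $q$ lies inside a plateau, where $d\sigma=dq$. Let $B$ be its basis. By (11), except with probability $Cn^{-5}$, the bounds (10) hold and all nonzero residuals and slacks at $q$ exceed $n^{-6}$.

We next bound $X_B^{-1}$. Form $X'$ by adding $n^{-13}$ to an entry $(j,k)$ of $X$ with $k\ge2$. Each partial derivative of $f$ has $L_1$ norm at most $\sqrt K$, so the law of the data changes by at most $\sqrt K\,n^{-13}$ in total variation. With probability at least $1-Cn^{-3}$, the preceding properties hold simultaneously for the original data and all these perturbations.

Put $\psi=b-(1-q)\mathbf 1$, and use primes for the perturbed problem. Since $X^\top\psi=X'^\top\psi'=0$,

$$\sum_i(r_i-r_i')(b_i-b_i')=\psi^\top(X'-X)\theta'-\psi'^\top(X'-X)\theta\;\le\;Cn^{-13}.$$

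Any difference in residual signs would contribute at least $n^{-12}$, so the signs agree. Taking $j\notin B$ gives

$$X_B^\top(b_B-b_B')=n^{-13}\psi_je_k,\qquad |\psi_j|\ge\gamma/2 .$$

Thus $\|(X_B^\top)^{-1}e_k\|_\infty\le Cn^{13}$ for $k\ge2$. For any $i\in B$ we have $e_1=x_i^\top-\sum_{k\ge2}x_{ik}e_k$. Every entry of $X_B^{-1}$ is therefore at most $Cn^{14}$ in magnitude.

Finally,

$$\sum_j|r_j|\,|b_j-\tilde b_j|=y^\top(b-\tilde b)-\theta^\top X^\top(b-\tilde b)\le Cn\epsilon .$$

Hence $\sum_{j\notin B}|b_j-\tilde b_j|\le Cn^7\epsilon$ and $\|X_B^\top(b-\tilde b)_B\|_\infty\le Cn^8\epsilon$. It follows that $\|b-\tilde b\|_\infty\le Cn^{23}\epsilon=Cn^{-7}$. The $p$ largest slacks of $\tilde b$ therefore identify $B$ exactly. Apply Proposition 4 with $\gamma/2$ in place of $\gamma$ and with $t=\ln n$. ■

**Proof of Proposition 6:** Store $Xd_B(i)$ in place of $Rd_B(i)$, and discard the alarms. Since $n=O(p)$, converting a record has the same order of cost as before. Updating all residuals and finding the entering observation now costs $O(p)$ per pivot.

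End the hierarchy at a tier $h$ with $m=2^h\le p$ of order $p^{1/(4-\omega)}$, and keep all records there. Whenever that tier triggers, convert all of its records at once by (4) and (5), and reset the lower tiers. Multiplication in $m\times m$ blocks does this in $O(p^2m^{\omega-2})$ operations.

On $\Omega$ the clock range is bounded. Proposition 3(b) then limits the number of these conversions to $O(p^{3/2}m^{-3/2})$, for a total cost of $O(p^{7/2}m^{\omega-7/2})$. By (18), the lower tiers have expected cost $O(p^{5/2}m^{1/2}\Lambda^3)$ on $\Omega$. The choice of $m$ makes the two powers of $p$ equal. The initial records cost $O(p^\omega)$, and $\omega\le5/2+1/(8-2\omega)$ for $\omega\le3$. ■
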